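# The Price of Lower-Boundedness in Weakly Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many features a convex, lower-bounded loss needs in order to learn linear classifiers from weak labels. Backward-corrected cross entropy, which may be unbounded, needs only $n+1$ features in dimension $n$. We show that lower-boundedness splits label transition matrices into four types, which depend only on the positions of the zero entries. For classifiers of integer weight $n$, the optimal numbers of features are $n+1$, $n^{\Theta(\log n)}$, $2^{\tilde\Theta(\sqrt n)}$, and $2^{\Theta(n)}$. Partial, complementary, positive-unlabeled, and noisy labels realize these types in that order. The lower bounds hold for all feature maps and any number of outputs, and explicit strictly proper losses attain them. Generalized logit squeezing needs $2^{\Omega(n)}$ features for every transition matrix. It can therefore be improved for the first three types, and no convex lower-bounded loss avoids exponential cost for the fourth.

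## 1. Introduction

Weak labels, such as noisy, partial, or complementary labels, are commonly modeled by a transition matrix $T$ acting on the true class. Inverting $T$ gives the backward-corrected losses (Patrini et al., 2017). These are proper and can be convex, but they are often unbounded from below, which causes severe overfitting (Kiryo et al., 2017).

Yoshida, Takenouchi, and Sugiyama (2021) showed that properness, convexity, and lower-boundedness can hold together. They gave a sufficient condition and a regularizer that enforces it, called generalized logit squeezing (gLS). Bacaicoa-Barber and Cid-Sueiro (2025) gave sufficient conditions for a wider family of losses. Properness, however, concerns models that can choose their output separately at each instance. It does not say how large a model must be.

There is reason to expect a cost. Long and Servedio (2010) showed that nonnegative convex potentials fail on linearly separable data under binary label noise, and van Rooyen et al. (2015) observed that a loss unbounded from below escapes their result. Mansour et al. (2022) extended the failure to asymmetric proper losses and showed that richer models repair it on the same data. To our knowledge, it was not known how much richer a model must be, or how the answer depends on $T$.

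**Our contributions.** We answer both questions for every left-invertible $T$. The answer is tight up to constant factors in the exponent, apart from logarithmic factors in one of the four types. For each small feature space, we construct a separable distribution that does not depend on the loss and on which convex lower-bounded losses rate a constant prediction as nearly optimal. We then give losses that match these bounds.

We also locate the losses of Yoshida et al. on this scale. For complementary labels with at least four classes, the setting of their experiments, every strictly proper loss satisfying their sufficient condition needs $2^{\Omega(n)}$ features, even when minimized exactly. A loss outside that family, with the same number of outputs, needs only $n^{O(\log n)}$ features, and this order is optimal.

## 2. Formulation

Section 2.1 fixes notation. Section 2.2 defines the four types of weak labels, and Section 2.3 defines learning with a given set of features.

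### 2.1 Notations

Instances lie in $\mathcal X=\{\pm1\}^n$. The set $\mathcal Z$ of true classes has $K\ge2$ elements, and the set $\mathcal Y$ of weak labels is finite. We write $\mathcal P(\mathcal Z)$ for the probability simplex, $e_z$ for a standard unit vector, and $\mathbf 1^\perp$ for the vectors with zero sum.

The entry $T_{yz}$ is the probability of the weak label $y$ given the class $z$. We assume that $T$ has a left inverse $R$. The matrix $T$ is fixed, and constants may depend on it.

### 2.2 Four Types of Weak Labels

Let $\mathcal Y_z=\{y:T_{yz}>0\}$. An *anchor* of $z$ is a label that belongs to $\mathcal Y_z$ and to no other $\mathcal Y_{z'}$. A class $z$ *covers* a pair of distinct classes $a,b$ if $\mathcal Y_a\cup\mathcal Y_b\subseteq\mathcal Y_z$; here $z$ may equal $a$ or $b$. Let $\kappa$ be the largest number of classes that cover a single pair.

**Definition 1.** The matrix $T$ has

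- *type I* if every class has an anchor (this implies $\kappa=0$);
- *type II* if $\kappa=0$ and some class has no anchor;
- *type III* if $\kappa=1$;
- *type IV* if $\kappa\ge2$.

**Example 2 (Standard weak labels).** Partial labels that include each wrong class independently with probability less than one have type I, because singletons are anchors. Complementary labels with $K\ge3$, given by $T_{yz}=\mathbb 1[y\ne z]/(K-1)$, have type II. Positive-unlabeled (PU) data have type III, because only the positive class produces both labels. Label noise with all $T_{yz}>0$ has type IV.

### 2.3 Learning with a Feature Space

A *convex loss* is a function $\lambda:\mathcal C\times\mathcal Y\to\mathbb R$ that is convex in its first argument, where $\mathcal C$ is a convex set of any finite dimension. It comes with an inverse link $\psi:\mathcal C\to\mathcal P(\mathcal Z)$, and an output $v$ predicts a class that maximizes $\psi(v)$. Put

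$$L_p(v)=\mathbb E_{y\sim Tp}\,\lambda(v,y),\qquad L_z=L_{e_z},\qquad \underline L(p)=\inf_vL_p(v).$$

We call the loss *strictly $T$-proper* if, for every $p$, the value $\underline L(p)$ is finite and $L_p(v_j)\to\underline L(p)$ implies $\psi(v_j)\to p$. In that case, if $p$ has a unique largest coordinate $z$, there is $\omega>0$ such that

$$L_p(v)<\underline L(p)+\omega\quad\Longrightarrow\quad v\text{ predicts }z.\tag{1}$$

The target class $\mathcal F_{n,W}$ consists of the classifiers $f(x)=\arg\max_zs_z(x)$ whose maximizer is always unique, where each $s_z$ is affine with integer coefficients of total absolute value at most $W$. Thus $1/W$ plays the role of a margin.

A *feature space* is a linear space $V$ of functions on $\mathcal X$ that contains the constants. A *model* is a map $v:\mathcal X\to\mathcal C$ whose coordinates lie in $V$, with no constraint on their norms. Given $f$ and a distribution $D$ on $\mathcal X$, its *risk* is $\mathbb E_DL_{f(x)}(v(x))$, and its *error* is the probability that it does not predict $f(x)$. A *$\tau$-minimizer* is a model whose risk is within $\tau$ of the infimum over models.

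**Definition 3.** A loss *learns $\mathcal F_{n,W}$ on $V$ with tolerance $\tau$ and error $\varepsilon$* if, for all $f\in\mathcal F_{n,W}$ and all $D$, every $\tau$-minimizer has error at most $\varepsilon$.

Suppose that a loss is strictly $T$-proper and that every target has a model with

$$L_{f(x)}(v(x))\le\underline L(e_{f(x)})+\tau\quad\text{for all }x.\tag{2}$$

By (1) and Markov's inequality, all $\tau$-minimizers then have error at most $2\tau/\omega$.

Backward-corrected cross entropy has $L_z(v)=\log\sum_{z'}e^{v_{z'}}-v_z$, so a large multiple of the scores $s_z$ satisfies (2). The $n+1$ affine features therefore suffice for every $T$ when lower-boundedness is not required.

## 3. Feature Complexity of Lower-Bounded Losses

The following is our main theorem.

**Theorem 4.** *Let $T$ be left-invertible.*

1. *For every convex lower-bounded loss and every $\tau>0$, there is $c>0$ with the following property. If $1/c\le W\le n$ and the loss learns $\mathcal F_{n,W}$ on $V$ with tolerance $\tau$ and error $1/3$, then $\dim V$ is at least*
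$$n+1,\qquad n^{c\log W},\qquad (2n/W)^{c\sqrt W},\qquad (2n/W)^{cW}$$
*for types I, II, III, and IV, respectively.*
2. *There is a convex, nonnegative, strictly $T$-proper loss, depending only on $T$, with the following property. For every $\varepsilon>0$ there is $\tau>0$ such that, for all $n$ and $W\ge2$, it learns $\mathcal F_{n,W}$ with tolerance $\tau$ and error $\varepsilon$ on the polynomials of degree*
$$1,\qquad O(\log W),\qquad O(\sqrt W\log^2W),\qquad O(W),$$
*respectively. The implied constants depend only on $T$ and $\varepsilon$.*

Sections 4 and 5 prove the two parts. Polynomials of degree $d$ form a space of dimension $\sum_{i\le d}\binom ni$, which gives Table 1.

*Table 1. Optimal number of features for convex lower-bounded losses. The notation $\tilde\Theta$ hides powers of $\log W$.*

| Type | Example | Large $W\le\sqrt n$ | $W=n$ |
|---|---|---|---|
| I | Partial labels | $n+1$ | $n+1$ |
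| II | Complementary labels | $n^{\Theta(\log W)}$ | $n^{\Theta(\log n)}$ |
| III | PU data | $n^{\tilde\Theta(\sqrt W)}$ | $2^{\tilde\Theta(\sqrt n)}$ |
| IV | Label noise | $n^{\Theta(W)}$ | $2^{\Theta(n)}$ |

We now compare Theorem 4 with earlier work. Daniely et al. (2014) proved lower bounds for convex losses over arbitrary features in agnostic binary classification. We borrow their use of approximate minimizers and of a small component of the distribution that limits the size of the model. In our setting, the true classes are separable and the corruption is known.

The three nontrivial degrees are familiar from approximation theory. Degree $W$ is that of pointwise approximation of majority (Paturi, 1992), for which Klivans and Sherstov (2010) proved feature lower bounds. Degree $\sqrt W$ is that of one-sided approximation (Kanade and Thaler, 2014). Degree $\log W$ is that of rational approximation (Newman, 1964), which was applied to intersections by Beigel et al. (1995) and to bandit classification by Beygelzimer et al. (2019).

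The closest results to our type II bound are the sign-rank bounds for intersections of two halfspaces by Bun et al. (2021) and Bun and Juvekar (2026). They do not apply directly, because the outputs of a successful model need not sign-represent any single class. Theorem 4 shows that these regimes account for all left-invertible transition matrices, and it identifies the regime of each one.

## 4. Lower Bounds

Section 4.1 treats all convex lower-bounded losses. Section 4.2 gives stronger conclusions for the losses of Yoshida et al.

### 4.1 Weak Labels Can Be Hidden from the Features

For distinct classes $a,b$, put

$$\pi=\tfrac35e_a+\tfrac25e_b,\qquad\mu=T\pi,\qquad A=\mathcal Y_a\cup\mathcal Y_b,\qquad\mu_0=\min_{y\in A}\mu_y.$$

The next definition says that, after a fraction $\delta$ of the data is discarded, the features are uncorrelated with the weak label.

**Definition 5.** A pair $(f,D)$ is *$\delta$-hidden from $V$* if there are distinct classes $a,b$ and a distribution $Q$ on $\mathcal X\times\mathcal Y$, with label marginal $\mu$, such that:

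1. $D(f=z)\ge(1-\delta)\pi_z$ for $z=a,b$;
2. $(1-\delta)Q(x,y)\le D(x)T_{yf(x)}$ for all $x,y$;
3. for each $h\in V$, the mean $\mathbb E_Q[h(x)\mid y]$ is the same for all $y\in A$.

Lower-boundedness limits how much a model can gain on the discarded data.

**Proposition 6.** *Let $(f,D)$ be $\delta$-hidden with $\delta\le1/10$, and let $\lambda$ be convex and lower-bounded. Choose $v_0$ with $L_\pi(v_0)\le\underline L(\pi)+\tau/2$, and put $M=\max_y\lambda(v_0,y)-\inf\lambda$.*

1. *The constant model $v_0$ is a $(\tau/2+\delta M)$-minimizer, and its error exceeds $1/3$.*
2. *Suppose also that $\lambda$ is strictly $T$-proper, $\mathcal C$ is a linear space, $L_b$ is strictly convex, and $v_0$ minimizes $L_\pi$. If $\tau$ and $\delta$ are small enough, depending only on the loss and $T$, then every $\tau$-minimizer has error above $1/3$.*

*Proof.* Assume that $\inf\lambda=0$. Under $Q$, a model has the same conditional mean $\bar v\in\mathcal C$ for every label. By Jensen's inequality, its risk is at least

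$$(1-\delta)\mathbb E_Q\lambda(v(x),y)\ge(1-\delta)L_\pi(\bar v)\ge(1-\delta)\underline L(\pi).$$

The risk of $v_0$ is at most $(1-\delta)L_\pi(v_0)+\delta M$, and its error is at least $\frac25(1-\delta)>\frac13$. This proves Part 1.

For Part 2, $v_0$ is a $\delta M$-minimizer. Hence, for a $\tau$-minimizer $v$, the nonnegative gap

$$\tfrac12L_{f(x)}(v(x))+\tfrac12L_{f(x)}(v_0)-L_{f(x)}\bigl(\tfrac12(v(x)+v_0)\bigr)$$

has mean at most $\tau+\delta M$. By (1), all outputs in some ball around $v_0$ predict $a$. The gap of $L_b$ is nondecreasing along rays from $v_0$, so by compactness it is at least some $\omega'>0$ outside that ball. The error is therefore at least $\frac25(1-\delta)-(\tau+\delta M)/\omega'$. ∎

It remains to construct hidden pairs. The following statement does not involve a loss.

**Theorem 7.** *There is $c=c(T)>0$ such that the following holds for $1/c\le W\le n$ and $W^{-c}\le\delta\le1/10$. Some $(f,D)$ with $f\in\mathcal F_{n,W}$ is $\delta$-hidden from $V$ whenever $\dim V$ is at most*

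$$n,\qquad n^{c\log W},\qquad(2n/W)^{c\sqrt{\delta W}},\qquad(2n/W)^{c\delta W}$$

*for types I, II, III, and IV, respectively.*

The proof is in Appendix B.2. Part 1 of Theorem 4 follows by fixing $\delta\le1/10$ with $\delta M\le\tau/2$ for all pairs $a,b$. Theorem 7 also allows the loss and the tolerance to vary with $W$, as long as $M/\tau\le W^c/2$. Some such restriction is necessary, because gLS with a vanishing coefficient approaches backward-corrected cross entropy.

The proof starts from a duality statement, proved in Appendix B.1, which explains the role of the zero pattern.

**Lemma 8.** *Let $f$ take both values $a$ and $b$, and let $0<\delta\le1/10$. Suppose that no $(f,D)$ is $\delta$-hidden from $V$. Then, for $B=C/\delta$ with a constant $C=C(T)\ge1$, there are functions $h_y\in V$, $y\in A$, such that*

$$\sum_{y\in A}\mu_yh_y=0,\qquad h_y(x)\le B\ \text{ whenever }y\in\mathcal Y_{f(x)},\tag{3}$$

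*and $g=\pi_b\sum_yT_{yb}h_y$ satisfies $g\ge1$ on class $a$ and $g\le0$ on class $b$.*

On a class that covers $a,b$, every $h_y$ is bounded from above. The first identity in (3) then bounds every $h_y$ from below, so

$$|g|\le B/\mu_0\quad\text{on every class that covers }a,b.\tag{4}$$

One covering class bounds $g$ on one side of a decision boundary, and two bound it on both sides. This yields types III and IV. For type II, we use the joint constraints (3) on the whole vector $h$.

### 4.2 The Cost of Generalized Logit Squeezing

The losses constructed by Yoshida et al. have the form

$$\lambda_{F,R}(v,y)=F(v)-(R^{\mathsf T}v)_y,\qquad v\in\mathcal C\subseteq\mathbf 1^\perp,$$

with $F$ convex, so that $L_z(v)=F(v)-v_z$. Their sufficient condition (their Theorem 13) requires $\lambda_{F,R}$ to be lower-bounded on $\mathcal C$.

**Theorem 9.** *Let $\lambda_{F,R}$ be strictly $T$-proper. Suppose that, for some $a\ne b$ and $C\ge0$, two distinct classes $z$ satisfy*

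$$L_z(v)\ge|v_a-v_b|-C\quad\text{for all }v\in\mathcal C.\tag{5}$$

*Then there are $c,\tau>0$ with the following property. If $1/c\le W\le n$ and $\dim V\le(2n/W)^{cW}$, there are $f\in\mathcal F_{n,W}$ and $D$ for which every $\tau$-minimizer, and in particular every exact minimizer, has error above $1/3$.*

The proof is in Appendix B.3.

**Example 10 (gLS).** Generalized logit squeezing adds a positive multiple of $\sum_z|v_z|^\alpha$ to $F$, where $\alpha>1$. The result grows superlinearly, so every class satisfies (5). Thus gLS pays the type IV cost for every $T$ and every fixed choice of its hyperparameters.

**Example 11 (Complementary labels).** Here $\lambda_{F,R}(v,y)=F(v)+(K-1)v_y$. Suppose that this is at least $-C$. For $z\notin\{a,b\}$,

$$L_z(v)+C\ge\frac{(\lambda_{F,R}(v,a)+C)+(\lambda_{F,R}(v,b)+C)}{K-1}\ge|v_a-v_b|.$$

For $K\ge4$, Theorem 9 therefore applies to every strictly $T$-proper loss satisfying the sufficient condition, whatever regularizer is used.

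## 5. Losses That Attain the Bounds

For type I, choose an anchor $y_z$ of each class. Give it the loss $(\log\sum_{z'}e^{v_{z'}}-v_z)/T_{y_zz}$, and give all other labels zero loss. This nonnegative loss has the cross entropy as its $L_z$, so affine features suffice.

For the other types, we use one block of outputs for each unordered pair of classes. The block $v^{ab}$ is indexed by $\mathcal Y_a\cup\mathcal Y_b$ and has zero sum. Define

$$\lambda(v,y)=\sum_{\{a,b\}:\ y\in\mathcal Y_a\cup\mathcal Y_b}\exp\bigl(v^{ab}_y\bigr).\tag{6}$$

The blocks adapt the sum-to-zero losses of Lee et al. (2004) and Zhang (2004). If a class does not cover $a,b$, then some coordinate of $v^{ab}$ is never penalized on that class. This coordinate can grow while all the others tend to $-\infty$. A block must therefore approximate a finite value only on the classes that cover its pair.

**Proposition 12.** *The loss (6) is strictly $T$-proper with the inverse link $\psi(v)=\arg\min_p[L_p(v)-\underline L(p)]$.*

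**Proposition 13.** *Fix $\tau>0$. For the loss (6), every $f\in\mathcal F_{n,W}$ has a polynomial model satisfying (2). Its degree is $O(\log W)$ if $\kappa=0$, is $O(\sqrt W\log^2W)$ if $\kappa=1$, and is $O(W)$ in general. For PU data, degree $O(\sqrt W)$ suffices.*

The proofs are in Appendices B.4 and B.5. Together they give Part 2 of Theorem 4.

For complementary labels, all blocks have the same form, so one block suffices:

$$\lambda(v,y)=e^{v_y},\qquad v\in\mathbf 1^\perp.$$

This loss has the same output space as gLS. At $W=n$, it reduces the number of features from $2^{\Omega(n)}$ to the optimal $n^{\Theta(\log n)}$.

## 6. Conclusion

We have shown that the zero pattern of the transition matrix determines the cost of lower-boundedness for convex losses. Polynomially many features suffice exactly when every class has an anchor. Generalized logit squeezing always incurs the largest of the four costs, while the losses in Section 5 adapt to the type.

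The results concern population risks and fixed features, so they do not conflict with the benefit of gLS against overfitting in deep networks. Two gaps remain. The type III exponents differ by logarithmic factors. Also, our bound for arbitrary losses uses a positive tolerance; we rule out exact minimizers only under the hypotheses of Proposition 6(2) or Theorem 9.

# Appendix

## A. From Feature Spaces to Polynomials

### A.1 A Reduction to Low Degree

We use the pattern matrices of Sherstov (2011) together with a rescaling of the instances, following Forster (2002) and Razborov and Sherstov (2010). The functions in Lemma 8 may be unconstrained on entire classes, so we need an error bound that depends on their size in a single orthant.

Let $m\ge1$, let $\ell$ be odd, and put $\beta=\lfloor n/(m\ell)\rfloor$. Reserve $m\ell$ disjoint blocks of $\beta$ coordinates, arranged in $m$ groups of $\ell$ blocks. A *selector* chooses one coordinate and one sign in each block. Let $u(x)\in\{\pm1\}^{m\ell}$ list the signed chosen coordinates. Their group sums form a vector

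$$t(x)\in G=\{-\ell,-\ell+2,\dots,\ell\}^m.$$

An *orthant* is a set $\{t\in G:\sigma_it_i\ge3\text{ for all }i\}$ with $\sigma\in\{\pm1\}^m$. Put $t^\pm=(\pm1,-1,\dots,-1)$. Expectations over $x$ and the norm $\|\cdot\|_2$ refer to the uniform distribution.

**Lemma 14.** *Let $N=\dim V$, $k\ge1$, $\ell\ge9k$, and $\beta\ge64$. Suppose that*

$$\eta:=12N^{3/2}(\ell+1)^{m/2}33^{mk}\beta^{-k/2}\le\tfrac12.$$

*There are a selector, a function $r:\mathcal X\to[0,1]$, and a linear map $h\mapsto P_h$ from $V$ to polynomials in $t$ of total degree at most $k$ with the following properties. Writing $\bar\varphi(t)=\mathbb E[r\varphi\mid t(x)=t]$, we have $\bar1(t^+)\ge1/4$ and*

$$\max_G|\bar h-P_h|\le\eta\max_O\overline{|h|}\quad\text{for every }h\in V\text{ and every orthant }O.$$

*Proof.* Cohen et al. (2015, Lemma 1) prove the following. For any matrix with $N$ columns and any $\theta>0$, the rows can be multiplied by factors in $[0,1]$, at most $N/\theta$ of which differ from one, so that all leverage scores are at most $\theta$. Leverage scores are the diagonal entries of the orthogonal projection onto the column space. Applying this to a basis of $V$ with $\theta=2N/2^n$ gives $r$ such that

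$$\mathbb Er\ge\tfrac12,\qquad\|rh\|_\infty\le2\sqrt N\,\|rh\|_2\quad(h\in V).\tag{7}$$

Choose the selector uniformly at random. For any $\varphi$, the function $\mathbb E[\varphi\mid u(x)=u]$ consists of the Fourier terms of $\varphi$ supported on the chosen coordinates. Keep the terms of degree at most $k$, and average over all $u$ with group sums $t$. By symmetrization (Minsky and Papert, 1969), this gives a polynomial $\mathsf P\varphi(t)$ of total degree at most $k$, linear in $\varphi$. Write $\mathsf A\varphi(t)=\mathbb E[\varphi\mid t(x)=t]$.

For fixed $u$, the random signs make distinct Fourier terms orthogonal. A given set of $j$ coordinates is chosen with probability at most $\beta^{-j}$. Parseval's identity and Jensen's inequality thus give, for every fixed $t$,

$$\mathbb E_{\rm selector}\bigl(\mathsf A\varphi(t)-\mathsf P\varphi(t)\bigr)^2\le\beta^{-k-1}\|\varphi\|_2^2.\tag{8}$$

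Let $U$ be the span of the functions $rh$ and $r^2hh'$ with $h,h'\in V$. Its dimension is at most $2N^2$. Sum (8) over $G$ and an orthonormal basis of $U$. By Markov's inequality and Cauchy–Schwarz, with probability at least $3/4$,

$$\max_G|\mathsf A\varphi-\mathsf P\varphi|\le\xi\|\varphi\|_2\quad(\varphi\in U),\qquad\xi=3N(\ell+1)^{m/2}\beta^{-k/2}.\tag{9}$$

The bound (8) with degree zero and $\varphi=r$ shows that $\mathsf Ar(t^+)\ge1/4$ with probability at least $1-16/\beta\ge3/4$. Fix a selector with both properties, and set $P_h=\mathsf P(rh)$.

Each axis of an orthant $O$ contains $k+1$ equally spaced points with gaps at least $\ell/(3k)$. On $[-\ell,\ell]$, the absolute values of their Lagrange polynomials sum to at most

$$\sum_{i=0}^k\frac{(6k)^k}{i!\,(k-i)!}\le(12e)^k.$$

Hence $\max_G|P|\le\Lambda\max_O|P|$ for every polynomial of degree at most $k$, where $\Lambda=33^{mk}$. Note that $\eta=4\sqrt N\Lambda\xi$.

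Let $s=\|rh\|_2$, which we may assume is positive, and let $\varphi=(rh)^2$. By (7), the error in (9) is at most $2\sqrt N\xi s^2\le s^2/(4\Lambda)$. Since $\max_G\mathsf A\varphi\ge\mathbb E\varphi=s^2$, we get $\max_G|\mathsf P\varphi|\ge3s^2/4$. Some $t\in O$ therefore has $\mathsf A\varphi(t)\ge s^2/(2\Lambda)$. At that point,

$$\overline{|h|}(t)\ge\frac{\mathsf A\varphi(t)}{\|rh\|_\infty}\ge\frac{s}{4\sqrt N\Lambda}.$$

Finally, (9) gives $\max_G|\bar h-P_h|\le\xi s\le\eta\,\overline{|h|}(t)$. ∎

### A.2 Jumps of Bounded Functions

The next lemma is a discrete form of the inequalities of Bernstein and Markov.

**Lemma 15.** *Let $P$ have degree at most $k$, where $k\ge1$, and let $\Delta\ge1$. Let $j$ range over the positive odd integers below $2k$. Then $|P(1)-P(-1)|\le10M/\Delta$ if either*

*(a) $|P|\le M$ at all points $\pm j\Delta$, or*

*(b) $|P|\le M$ at $-1$ and at all points $-1-2j^2\Delta$.*

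*Proof.* For $|w|\le1$, the Lagrange polynomial of the node $j^2$ among the nodes $1,9,\dots,(2k-1)^2$ has absolute value at most

$$\prod_{i\ge1\text{ odd},\ i\ne j}\frac{1+i^{-2}}{|1-j^2/i^2|}\le\cosh(\pi/2)\,\frac4{\pi j}\le\frac4j.$$

Here $\pi$ is the usual constant. We extended the finite product by factors greater than one and used the product formula for the cosine. Thus any $\tilde P$ of degree less than $k$ with $|\tilde P(j^2)|\le2M/j$ satisfies $|\tilde P(w)|\le8M\sum_jj^{-2}\le10M$.

In (a), define $\tilde P$ by $P(t)-P(-t)=(t/\Delta)\tilde P(t^2/\Delta^2)$ and take $w=\Delta^{-2}$. In (b), define it by $P(-1-2\Delta w)-P(-1)=w\tilde P(w)$ and take $w=-1/\Delta$. ∎

**Lemma 16.** *There is an absolute constant $c>0$ such that the following holds. Let $1/c\le W\le n$, $1\le B\le\sqrt W$, and $m=1$, and let $\ell$ be the largest odd integer at most $W/40000$.*

*(a) If $\dim V\le(2n/W)^{cW/B}$, there is a selector for which no $g\in V$ satisfies $g\ge1$ on $\{t=1\}$, $g\le0$ on $\{t=-1\}$, and $|g|\le B$ on $\{|t|\ge3\}$.*

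*(b) If $\dim V\le(2n/W)^{c\sqrt{W/B}}$, the same holds with $\{t\le-1\}$ in place of $\{|t|\ge3\}$.*

*Proof.* Let $\Delta$ be the least odd integer above $160B$. Take $k=\lfloor\ell/(9\Delta)\rfloor$ in (a) and $k=\lfloor\sqrt{\ell/(9\Delta)}\rfloor$ in (b). The points required by Lemma 15 then lie in the part of $G$ where $g$ is bounded.

We have $k=\Omega(W^{1/4})$ and $\beta\ge10^4(2n/W)$. For small $c$, we also have $\dim V\le(2n/W)^{k/3}$, and hence

$$\eta\le12\sqrt{\ell+1}\,(0.33)^k\le\frac1{16B}.$$

Take the selector from Lemma 14, and suppose that $g$ exists. The orthant $\{t\le-3\}$ gives $|\bar g-P_g|\le1/16$ on $G$. Thus $P_g(1)-P_g(-1)\ge1/8$. Lemma 15 with $M=2B$ bounds this difference by $20B/\Delta<1/8$, a contradiction. ∎

### A.3 A Dominant Monomial

**Lemma 17.** *For all $m\ge1$ and $\rho>0$, there is an odd $\Delta\ge3$ with the following property. Let $P(t)=\sum_\alpha p_\alpha t^\alpha$ be a nonzero polynomial in $m$ variables, of total degree at most $k$, with coefficients in a normed space. Let $j_0\ge0$ be an integer, and put $J=2mk+1$. Then there are $\alpha$ and a point $t$ such that*

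$$\sum_{\alpha'\ne\alpha}\|p_{\alpha'}\|t^{\alpha'}\le\rho\|p_\alpha\|t^\alpha.$$

*The coordinates of $t$ are powers of $\Delta$ in $[\Delta^{j_0},\Delta^{j_0+2J}]$, and $t_1<t_i$ for $i\ge2$.*

*Proof.* Put $H(j)=\max_\alpha(\log_\Delta\|p_\alpha\|+\langle\alpha,j\rangle)$. Consider the integer points with $j_1\in[j_0,j_0+J)$ and $j_i\in[j_0+J,j_0+2J)$ for $i\ge2$.

On each axis-parallel line, $H$ is convex with slopes in $\{0,\dots,k\}$, so it has at most $k$ breakpoints. For each $i$, it therefore fails to be affine on $[j-e_i,j+e_i]$ for at most a fraction $2k/J$ of these points. Since $2mk<J$, there is a point $j$ at which it is affine on all $m$ segments.

Let $\alpha$ attain $H(j)$, and set $t_i=\Delta^{j_i}$. The affine function of $\alpha$ lies below $H$ and touches it at the midpoint of each segment, so it equals $H$ on each segment. Comparing at the endpoints gives

$$\|p_{\alpha'}\|t^{\alpha'}\le\Delta^{-\|\alpha'-\alpha\|_\infty}\|p_\alpha\|t^\alpha.$$

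It suffices to choose $\Delta$ with $\sum_{d\ge1}(2d+1)^m\Delta^{-d}\le\rho$. ∎

## B. Deferred Proofs

### B.1 Lemma 8

Let $\theta$ be the smallest positive entry of $T$, and put $\delta'=\theta\delta$. Let $D_a,D_b$ be distributions on the classes $a,b$. For $y\in A$, let $\nu_y$ be a distribution on $\{x:y\in\mathcal Y_{f(x)}\}$. Define

$$Q(x,y)=(1-\delta')\sum_{z=a,b}\pi_zD_z(x)T_{yz}+\delta'\mu_y\nu_y(x),$$

$$D=(1-\delta)\sum_{z=a,b}\pi_zD_z+\delta\sum_{y\in A}\mu_y\nu_y.$$

Then $Q$ has label marginal $\mu$, and Conditions 1 and 2 of Definition 5 hold.

Condition 3 says that the functional $h\mapsto\mathbb E_Qh_y(x)$ vanishes on $\{h\in V^A:\sum_y\mu_yh_y=0\}$. As $D_a,D_b,\nu_y$ vary, these functionals form a compact convex set. By hypothesis, this set does not contain zero. Hence some $h$ in that space makes all of them negative.

Let $B_y$ be the maximum of $h_y$ on $\{x:y\in\mathcal Y_{f(x)}\}$, and put $B_*=\sum_y\mu_yB_y$. Put $\Gamma=\min_{f=a}g-\max_{f=b}g$, where

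$$g=\pi_b\sum_yT_{yb}h_y=-\pi_a\sum_yT_{ya}h_y.$$

Maximizing the functional gives $\delta'B_*<(1-\delta')\Gamma$. The two expressions for $g$ give $B_*\ge-\Gamma$. Thus $\Gamma>0$, and after scaling we have $\Gamma=1$ and $|B_*|\le1/\delta'$.

Add $B_*-B_y$ to each $h_y$. This preserves $\Gamma$ and the zero weighted sum, and it makes every $B_y$ equal to $B_*$. The number $\gamma=\max_{f=b}g$ now satisfies

$$-1-\pi_aB_*\le\gamma\le\pi_bB_*,$$

so $|\gamma|\le2/\delta'$.

Columns $a$ and $b$ of $T$ are linearly independent. There is therefore a fixed $w\in\mathbb R^A$ with $\sum_y\mu_yw_y=0$ and $\pi_b\sum_yT_{yb}w_y=1$. The functions $h_y-\gamma w_y$ satisfy the lemma with $B=(1+2\|w\|_\infty)/\delta'$. ∎

### B.2 Theorem 7

**Type I.** The target with scores $s_a=x_i$, $s_b=-x_i$, and all other scores zero belongs to $\mathcal F_{n,W}$. Suppose that distributions $D_a$ on $\{x_i=1\}$ and $D_b$ on $\{x_i=-1\}$ give the same mean to every function in $V$. Then the target is hidden under $D=\pi_aD_a+\pi_bD_b$, with $Q$ equal to the true joint distribution.

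If this happens for no $i$, separation gives $g_1,\dots,g_n\in V$ with $x_ig_i(x)>0$ everywhere. A nontrivial combination $\sum_ic_ig_i$ is positive at a point $x$ whose signs match those of $c$, and it is negative at $-x$. Thus $1,g_1,\dots,g_n$ are independent, and $\dim V\ge n+1$.

**Type III.** Some class covers a pair, so there are distinct $a,b$ with $\mathcal Y_a\subseteq\mathcal Y_b$. Take the selector from Lemma 16(b), with the bound $B/\mu_0$ from (4). This bound is at most $\sqrt W$ for small $c$.

Let $f=a$ on $\{t>0\}$ and $f=b$ on $\{t<0\}$. If no $(f,D)$ were hidden, Lemma 8 and (4) would give a function that Lemma 16(b) excludes.

**Type IV.** Let two distinct classes cover $a,b$. Name them $z^+,z^-$ so that $z^+\ne b$ and $z^-\ne a$. With the selector from Lemma 16(a), again for the bound $B/\mu_0$, define

$$f=z^+\text{ on }\{t\ge3\},\quad f=a\text{ on }\{t=1\},\quad f=b\text{ on }\{t=-1\},\quad f=z^-\text{ on }\{t\le-3\}.\tag{10}$$

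This target belongs to $\mathcal F_{n,W}$. Indeed, take $s_a=t$ and $s_b=-t$, take $s_{z^\pm}=\pm2t-2$ when $z^\pm\notin\{a,b\}$, and set all other scores to zero. If no $(f,D)$ were hidden, Lemma 8 and (4) would contradict Lemma 16(a).

**Type II.** Let $a$ have no anchor, let $b\ne a$, and list the remaining classes as $z_2,\dots,z_m$, where $m=K-1$. We will examine the parity of a dominant monomial. Parity arguments of this kind for intersections go back to Minsky and Papert (1969); see also Bun and Juvekar (2026).

*Parameters.* Put $\rho=\mu_0/4$. Take $B=C/\delta$ from Lemma 8 and $\Delta$ from Lemma 17. Let $\ell$ be the largest odd integer at most $W^{1/(40K)}$, and put $k=\lfloor c_1\log\ell\rfloor$. Let $j_0$ be the least integer with $\Delta^{j_0}\ge24B/\rho$.

Choose $c_1$, and then $c$, sufficiently small. Then $\ell\ge\max(36,9k)$, and

$$B\le\sqrt\ell,\qquad\Delta^{j_0+2J}\le\ell,\qquad\beta\ge\sqrt n,\qquad\dim V\le n^{k/12}.$$

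Since $n^{1/8}\ge\ell^{5K}$, Lemma 14 applies with

$$\eta\le12(\ell+1)^{m/2}33^{mk}n^{-k/8}\le\ell^{-k-3}.$$

*The target.* With the resulting selector, define $f$ by

$$s_a=Kt_1,\qquad s_b=-Kt_1,\qquad s_{z_i}=Kt_i+i-1\quad(2\le i\le m).$$

There are no ties, and each score has weight at most $K(\ell+1)\le W$. If $t_2,\dots,t_m$ are all negative, the sign of $t_1$ decides between $a$ and $b$. If only $t_i$ is positive among them and $t_i>|t_1|$, the class is $z_i$.

Suppose that no $(f,D)$ is hidden, and take $h$ and $g$ from Lemma 8. Put $P=(P_{h_y})_{y\in A}$, so that $\sum_y\mu_yP_y=0$. Using the maximum norm on $\mathbb R^A$, let

$$S=\max_G\|\bar h\|,\qquad E=\max_G\|\bar h-P\|.$$

*The error is small compared with a dominant monomial.* Since $\bar g(t^+)\ge1/4$, we have $S\ge1/4$. For each $y\in A$, the bound $h_y\le B$ holds on an orthant of class $a$ or $b$. On that orthant, $|h_y|\le2B-h_y$. Lemma 14 gives

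$$E\le\eta(2B+S)\le9B\eta S\le S/2.$$

In particular, $P\ne0$. Take $t$ and $\alpha$ from Lemma 17, and put $q=p_\alpha t^\alpha$. Then $t\in G$, and

$$S\le2\max_G\|P\|\le2\ell^k\sum_{\alpha'}\|p_{\alpha'}\|\le4\ell^k\|q\|.$$

It follows that $E\le36B\ell^{-3}\|q\|\le\|q\|/t_1$.

The constant term cancels in $P(t^+)-P(t^-)$, and $t_1$ is the smallest coordinate of $t$. Therefore

$$\tfrac14\le\bar g(t^+)-\bar g(t^-)\le2E+2\sum_{\alpha'\ne0}\|p_{\alpha'}\|\le\frac{6\|q\|}{t_1}.$$

Because $t_1\ge24B/\rho$, both $B$ and $E$ are at most $\rho\|q\|$.

For $\sigma\in\{\pm1\}^m$, write $\sigma t$ for the coordinatewise product. We have $\|P(\sigma t)-\sigma^\alpha q\|\le\rho\|q\|$. Thus (3) implies

$$\sigma^\alpha q_y\le3\rho\|q\|\quad\text{whenever }y\in A\cap\mathcal Y_z\text{ and }\sigma t\text{ has class }z.\tag{11}$$

*Parity.* Let $\epsilon$ be the value of $\sigma^\alpha$ at $\sigma=(-1,\dots,-1)$, where the class is $b$. We claim that $\epsilon q_y\le3\rho\|q\|$ for every $y\in A$. For $y\in\mathcal Y_b$, this is (11). For $y\in\mathcal Y_a\setminus\mathcal Y_b$, there are two cases.

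- If $\alpha_1$ is even, flip $\sigma_1$. The class becomes $a$ and $\sigma^\alpha$ remains $\epsilon$, so (11) applies.
- If $\alpha_1$ is odd, use the fact that $y$ is not an anchor, so that $y\in\mathcal Y_{z_i}$ for some $i$. Take $\sigma_i=1$ and $\sigma_j=-1$ for $j\notin\{1,i\}$. Both choices of $\sigma_1$ give class $z_i$, and they give opposite values of $\sigma^\alpha$. Hence $|q_y|\le3\rho\|q\|$.

The claim and the identity $\sum_y\mu_yq_y=0$ imply $\|q\|\le3\rho\|q\|/\mu_0=\frac34\|q\|$. This contradicts $q\ne0$. ∎

### B.3 Theorem 9

Take $\omega$ from (1) for $p=\pi$, and put $\tau=\omega/1000$. Fix $v_0$ with $L_\pi(v_0)\le\underline L(\pi)+\tau$. Let $B\ge1000$ be a constant, to be chosen large. Take the selector from Lemma 16(a) and the target (10), where $z^+,z^-$ are the two classes satisfying (5).

There are nonnegative measures $m_a$ on $\{t=1\}$ and $m_b$ on $\{t=-1\}$, of combined mass one, and a signed measure $\nu$ on $\{|t|\ge3\}$ with $\|\nu\|_1\le1/B$, such that

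$$\int h\,d(m_a-m_b)=\int h\,d\nu\quad(h\in V).\tag{12}$$

Otherwise, separation would give $g\in V$ with

$$\min\Bigl\{\min_{t=1}g,\ \min_{t=-1}(-g)\Bigr\}>\frac1B\max_{|t|\ge3}|g|,$$

and a multiple of $g$ would contradict Lemma 16(a). Taking $h=1$ in (12) shows that each of $m_a,m_b$ has mass within $1/(2B)$ of $1/2$.

Put $D_0=\pi_am_a+\pi_bm_b$, and let $D$ be the normalization of $\tilde D=D_0+|\nu|$. The mass of $\tilde D$ is at most $1/2+2/B$. We have $L_a=L_\pi-\pi_b(v_a-v_b)$ and $L_b=L_\pi+\pi_a(v_a-v_b)$. Hence (12) gives, for every model,

$$\int L_f(v)\,d\tilde D=\int L_\pi(v)\,dD_0-\pi_a\pi_b\int(v_a-v_b)\,d\nu+\int L_f(v)\,d|\nu|.$$

By (5), the last two terms sum to at least $-C/B$. For the constant model $v_0$, they sum to at most $C'/B$, where $C'$ does not depend on $B$. For large $B$, every $\tau$-minimizer therefore satisfies

$$\int\bigl(L_\pi(v)-\underline L(\pi)\bigr)\,dD_0\le2\tau+\frac{C+C'}B\le3\tau.$$

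By (1), it predicts $a$ outside a set of $D_0$-measure at most $3\tau/\omega$. Its error is thus at least

$$\frac{1/5-1/B-3\tau/\omega}{1/2+2/B}>\frac13.\qquad∎$$

### B.4 Proposition 12

Write $A_{ab}=\mathcal Y_a\cup\mathcal Y_b$. The inequality of arithmetic and geometric means gives

$$\underline L(p)=\sum_{\{a,b\}}|A_{ab}|\Bigl(\prod_{y\in A_{ab}}(Tp)_y\Bigr)^{1/|A_{ab}|}.$$

This includes blocks with a zero probability, whose infimum is zero. Each summand is continuous and concave.

Suppose that $\underline L$ is affine on a nontrivial segment. After shrinking the segment, its endpoints $p,p'$ have a common support $\mathcal S$ with $|\mathcal S|\ge2$. Each summand is affine on the segment. For $a,b\in\mathcal S$, the vectors $Tp$ and $Tp'$ are positive on $A_{ab}$, so the equality case for the geometric mean makes them proportional there.

Pairs that share a class share a label, so all the proportionality constants agree. Both vectors vanish outside $\bigcup_{z\in\mathcal S}\mathcal Y_z$ and have sum one. Hence $Tp=Tp'$, which contradicts left-invertibility. Thus $\underline L$ is strictly concave, and $\psi$ is well defined.

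Suppose that $L_p(v_j)\to\underline L(p)$, and put $p_j=\psi(v_j)$. By the definition of $\psi$, we also have $L_{p_j}(v_j)-\underline L(p_j)\to0$. Since $L_p$ is linear in $p$,

$$0\le\underline L\Bigl(\frac{p+p_j}2\Bigr)-\frac{\underline L(p)+\underline L(p_j)}2\le\frac{L_p(v_j)-\underline L(p)}2+\frac{L_{p_j}(v_j)-\underline L(p_j)}2\to0.$$

Strict concavity and compactness give $p_j\to p$. ∎

### B.5 Proposition 13

It suffices to treat one block, indexed by $A$, to any fixed accuracy. All score differences lie in $[-2W,2W]$, and the winning score exceeds the others by at least one. Let $\zeta>0$ be a small constant.

**General case.** For each class $z$, choose a block value $u_z$ that nearly minimizes its block risk. By Jackson's theorem, a 1-Lipschitz function on $[-2W,2W]$ has a polynomial approximation of degree $d$ with uniform error $O(W/d)$. Hence some polynomial $\chi$ of degree $O(W/\zeta)$ is within $\zeta$ of one on $[1,2W]$ and within $\zeta$ of zero on $[-2W,-1]$. The model

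$$\sum_zu_z\prod_{z'\ne z}\chi(s_z-s_{z'})$$

is within $O(\zeta)$ of $u_{f(x)}$, which suffices by continuity.

**No covering class.** Following Newman (1964), put

$$\phi(t)=\prod_{j=0}^{\lceil\log_22W\rceil}(t+2^j)^{2i},\qquad\chi(t)=\frac{\phi(t)}{\phi(t)+\phi(-t)},$$

where the integer $i$ satisfies $9^{-i}\le\zeta$. For $1\le t\le2W$, some $j$ has $t\le2^j<2t$. It follows that $\phi(-t)\le\zeta\phi(t)$. Define

$$\Pi=\prod_{\{z,z'\}}\bigl(\phi(s_z-s_{z'})+\phi(s_{z'}-s_z)\bigr),\qquad q_z=\Pi\prod_{z'\ne z}\chi(s_z-s_{z'}).$$

The $q_z$ are nonnegative polynomials of degree $O(\log W)$, and $1\le\Pi\le e^{O(\log^2W)}$. Moreover, $q_{f(x)}\ge(1-K\zeta)\Pi$, and $q_z\le\zeta\Pi$ for $z\ne f(x)$.

For each noncovering class $z$, choose $y_z\in A\setminus\mathcal Y_z$. Set

$$U=\sum_{z\text{ noncovering}}q_z\,\bigl(|A|e_{y_z}-\mathbf 1\bigr)\in\mathbf 1^\perp.$$

If $f(x)$ is noncovering and $y\in A\cap\mathcal Y_{f(x)}$, then for small $\zeta$,

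$$U_y(x)\le-(1-K\zeta-K|A|\zeta)\Pi\le-\tfrac12.\tag{13}$$

A large constant multiple of $U$ therefore makes the block risk as small as required.

**One covering class $z^*$.** Its block risk has a minimizer $u^*$. Let $C_d$ be the Chebyshev polynomial of degree $d$, and put

$$H=\sum_{z\ne z^*}\left(\frac{C_d\bigl(1+(s_z-s_{z^*})/W\bigr)}{C_d(1+1/W)}\right)^2.$$

Outside class $z^*$, the winning score gives $H\ge1$. On class $z^*$, the arguments in the numerators lie in $[-1,1]$. Since $C_d(1+1/W)\ge\frac12(1+W^{-1/2})^d$, we have $H\le4K(1+W^{-1/2})^{-2d}$ there.

Use the model $u^*+MHU$, where $M$ is a large constant. By (13), it has small block risk outside class $z^*$. Since $\|U\|\le e^{O(\log^2W)}$, a degree $d=O(\sqrt W\log^2W)$ makes it as close to $u^*$ as required on class $z^*$.

For PU data there is only one noncovering class. We can then take $U$ to be constant, and $d=O(\sqrt W)$ suffices. ∎
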